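# A short proof of Zaslavski's porosity theorem for minimization problems with an increasing cost function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed subset of an ordered Banach space whose norm is monotone and whose bounded decreasing sequences converge. Zaslavski proved a variational principle which implies that, outside a σ-porous set, proper increasing lower semicontinuous functions on $K$ that are bounded below have strongly well-posed minimization problems, provided that the functions are coercive or $K$ has a lower bound. We give a short self-contained proof of this principle, including its uniqueness version, and obtain all six of its applications from one construction.

## 1. Introduction

A minimization problem without compactness may have no solution, but in many spaces of cost functions such problems are rare. Rarity can be measured by Baire category [4] or, more finely, by porosity [1]. For the problem

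$$f(x)\to\min,\qquad x\in K, \tag{1.1}$$

with $f$ increasing on a closed subset $K$ of an ordered Banach space, the category result is due to Rubinov and Zaslavski [5]. Zaslavski [8] strengthened it to σ-porosity. He proved a variational principle [8, Theorems 3.1 and 3.2] and applied it to several spaces of increasing functions [8, Theorems 4.2–4.7]. We reprove all of these theorems.

The only earlier proof known to us is the one in [8]. There a function is declared good by a condition on the near-minimizers and values of all neighboring functions. These data must be carried through a limit construction, and then verified again throughout the balls that witness porosity.

We use a condition on a single function: some sublevel set above the infimum is bounded and lies almost below one near-minimizer. The limit construction then involves no neighboring functions. They enter through a single comparison of sublevel sets, which gives both stability and porosity. Uniqueness needs no second argument.

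The model for this approach is the Furi–Vignoli criterion [2], which expresses well-posedness through the diameters of sublevel sets. The comparison of sublevel sets is standard for uniformly small perturbations [6, Lemma 2.2], and it is combined with a measure of noncompactness to prove porosity in [3, Theorem 6]. Neither measure of size suits the ordered setting (see Remark 3.3). From [8] we keep the summable correction that makes a sequence decreasing, the splitting of the exceptional set by the size of the infimum, and the perturbation by a maximum, used there for quasiconvex functions. The functional $\lambda$ in Section 4 comes from [5]. No result of these papers is assumed.

We use the notion of porosity from [7]. Let $d_w\le d_s$ be metrics on a set $\mathcal A$. A set $E\subset\mathcal A$ is *porous with respect to* $(d_w,d_s)$ if there are $\alpha\in(0,1)$ and $r_0>0$ such that, for all $a\in\mathcal A$ and $r\in(0,r_0]$, some $\bar a\in\mathcal A$ satisfies

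$$d_s(a,\bar a)\le r,\qquad d_w(\bar a,b)>\alpha r\quad\text{for all } b\in E. \tag{1.2}$$

Countable unions of such sets are called *σ-porous*.

Sections 2 and 3 prove the variational principle, and Section 4 gives the applications.

## 2. Well-posedness and sublevel sets

Throughout, $X$ is a Banach space ordered by a closed convex cone $X_+$. As in [8], we suppose that $0\le x\le y$ implies $\|x\|\le\|y\|$, and that

**(A)** every norm-bounded decreasing sequence in $X$ converges.

Write $x\le_\epsilon y$ if $x\le y+u$ for some $u$ with $\|u\|\le\epsilon$. For a set $S$, write $S\le_\epsilon y$ if $x\le_\epsilon y$ for every $x\in S$.

Fix nonempty closed sets $D\subset K\subset X$. The choices of interest are $D=K$ and, when it is closed, $D=K_{\min}$, the set of minimal elements of $K$.

Let $\mathcal A$ carry metrics $d_w\le d_s$, and let $f_a:K\to[-\infty,\infty]$, $a\in\mathcal A$, be lower semicontinuous functions. Put $v(a)=\inf_K f_a$ and, when this number is finite,

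$$S_a(t)=\{x\in K: f_a(x)\le v(a)+t\},\qquad t\ge0 .$$

Following [8], the problem for $f_a$ is *strongly well posed with respect to* $(\mathcal A,d_w)$ if:

1. $v(a)$ is finite and the set $S_a(0)$ of minimizers has a largest element $x_a$;
2. for every $\epsilon>0$ there is $\delta>0$ such that, for all $b$ in some $d_w$-neighborhood of $a$, the value $v(b)$ is finite and
$$x\le_\epsilon x_a,\qquad |f_b(x)-v(a)|\le\epsilon\qquad\text{for all }x\in S_b(\delta).$$

Since $\epsilon$ is arbitrary, the strict inequalities used in [8] give the same notion.

**Definition.** Let $v(a)$ be finite. An *$\epsilon$-cap* of $a$ is a point $y\in D\cap S_a(\epsilon)$ such that, for some $t>0$,

$$S_a(t)\ \text{is bounded}\qquad\text{and}\qquad S_a(t)\le_\epsilon y. \tag{2.1}$$

These conditions persist when $t$ is decreased or $\epsilon$ is increased.

**Proposition 2.1.** *Suppose that $v(a)$ is finite and that $a$ has an $\epsilon$-cap for every $\epsilon>0$. Then a single point $x_a\in D$ is an $\epsilon$-cap of $a$ for every $\epsilon>0$, and it is the largest minimizer of $f_a$.*

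*Proof.* Put $t_0=1$. For $n=1,2,\dots$, choose a $t_{n-1}$-cap $y_n$ and a number $t_n\in(0,t_{n-1}/2]$ that serves as its $t$ in (2.1). Since $y_{n+1}\in S_a(t_n)$, there is $u_n$ with

$$y_{n+1}\le y_n+u_n,\qquad \|u_n\|\le t_{n-1}\le 2^{1-n}.$$

Hence the sequence $y_n-\sum_{i<n}u_i$ is decreasing. It is bounded, because $y_n\in S_a(t_1)$ for $n\ge2$, so it converges by (A). The series $\sum u_i$ converges too. Thus $y_n$ tends to some $x_a\in D$, and $f_a(x_a)=v(a)$ by lower semicontinuity.

Put $\epsilon_n=t_{n-1}+\|y_n-x_a\|$. Then $S_a(t_n)\le_{\epsilon_n}x_a$ and $\epsilon_n\to0$, so $x_a$ is an $\epsilon$-cap for every $\epsilon>0$. Any minimizer $x$ satisfies $x\le_{\epsilon_n}x_a$ for all $n$, and therefore $x\le x_a$, as $X_+$ is closed. ∎

## 3. The variational principle

We work under three hypotheses.

**(H1)** The value $v(a)$ is finite for every $a\in\mathcal A$.

**(H2)** Given $\epsilon>0$ and an integer $m\ge1$, there are $\delta,r_0>0$ with the following property. Whenever $v(a)\le m$ and $0<r\le r_0$, one can find $\bar a\in\mathcal A$ and $\bar x\in D\cap S_{\bar a}(\epsilon)$ such that

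$$d_s(a,\bar a)\le r,\qquad S_{\bar a}(\delta r)\ \text{is bounded},\qquad S_{\bar a}(\delta r)\le_\epsilon\bar x. \tag{3.1}$$

**(H3)** Given an integer $m\ge1$, there are $\alpha\in(0,1)$ and $r_0>0$ such that, if $0<r\le r_0$ and $d_w(a,b)\le\alpha r$, then $|f_a-f_b|\le r$ wherever $\min\{f_a,f_b\}\le m$.

Hypotheses (H1) and (H3) are those of [8]. Our (H2) is the hypothesis (H2) of [8] when $D=K$, and the hypothesis (H4) of [8] when $D=K_{\min}$, except that we omit the requirement $v(\bar a)\le m+1$. So Theorem 3.2 below contains both Theorems 3.1 and 3.2 of [8].

**Lemma 3.1.** *Assume (H1) and (H3). For each integer $m\ge1$ there is $\gamma\in(0,1)$ such that the conditions $v(a)\le m$, $0<s\le\gamma$ and $d_w(a,b)\le\gamma s$ imply $|v(a)-v(b)|\le s$ and*

$$S_a(t)\subset S_b(t+2s),\qquad S_b(t)\subset S_a(t+2s)\qquad(0\le t\le1). \tag{3.2}$$

*Proof.* Take $\alpha,r_0$ from (H3) for $m+2$, and let $\gamma=\min\{\alpha,r_0\}$. Then $|f_a-f_b|\le s$ wherever either function is at most $m+2$. This applies on $S_a(1)$, and taking the infimum over that set gives $v(b)\le v(a)+s\le m+1$. So it also applies on $S_b(1)$, which gives $v(a)\le v(b)+s$. Consequently $f_a-v(a)$ and $f_b-v(b)$ differ by at most $2s$ on $S_a(1)\cup S_b(1)$, and (3.2) follows. ∎

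**Theorem 3.2.** *In the setting of Section 2, assume (H1), (H2) and (H3). There is a set $\mathcal F\subset\mathcal A$, whose complement is σ-porous with respect to $(d_w,d_s)$, such that for every $a\in\mathcal F$ the problem for $f_a$ is strongly well posed with respect to $(\mathcal A,d_w)$ and $x_a\in D$. If $D=K_{\min}$, then $x_a$ is the only minimizer of $f_a$.*

*Proof.* Let $\mathcal F$ consist of all $a$ that have an $\epsilon$-cap for every $\epsilon>0$.

*Well-posedness.* Let $a\in\mathcal F$. Proposition 2.1 provides the largest minimizer $x_a\in D$. If $x_a$ is a minimal element of $K$, there can be no other minimizer.

Given $\epsilon>0$, choose $t\in(0,\epsilon]$ with $S_a(t)\le_\epsilon x_a$. Take $\gamma$ from Lemma 3.1 for some $m\ge v(a)$, and put $s=\min\{\gamma,t/3\}$. If $d_w(a,b)\le\gamma s$ and $x\in S_b(s)$, the lemma gives $|f_b(x)-v(a)|\le2s\le\epsilon$ and $x\in S_a(3s)\subset S_a(t)$. Hence $x\le_\epsilon x_a$, as required.

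*Porosity.* The complement of $\mathcal F$ is the union of the sets

$$E_m=\{b\in\mathcal A: v(b)\le m\ \text{ and $b$ has no $(1/m)$-cap}\},\qquad m=1,2,\dots$$

Fix $m$ and take the corresponding $\gamma$ from Lemma 3.1. Take $\delta,r_0$ from (H2) for $\epsilon=1/(2m)$ and the integer $m+1$. By decreasing them, we may suppose that $\delta\le\min\{\gamma,\epsilon\}$ and $r_0\le1$.

Let $a\in\mathcal A$ and $0<r\le r_0$, and put $s=\delta r/3$. If $v(a)\le m+1$, take $\bar a,\bar x$ from (H2). Otherwise put $\bar a=a$. In either case $d_s(a,\bar a)\le r$.

Suppose that some $b\in E_m$ satisfies $d_w(b,\bar a)\le\gamma s$. Lemma 3.1, applied to the pair $b,\bar a$, gives $v(\bar a)\le m+1$, so $\bar a$ was supplied by (H2). It also gives

$$S_b(s)\subset S_{\bar a}(\delta r),\qquad \bar x\in S_{\bar a}(\epsilon)\subset S_b(\epsilon+2s)\subset S_b(1/m).$$

By (3.1), $\bar x$ is a $(1/m)$-cap of $b$, contrary to $b\in E_m$. Thus $E_m$ satisfies (1.2) with $\alpha=\gamma\delta/3$. ∎

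**Remark 3.3.** The hypotheses do not force sublevel sets to be small in the usual senses. Let $K=\{x\in L_2[0,1]:0\le x\le1\}$ and $D=K$, and let the family consist of the zero function alone. Then (H1)–(H3) hold with $\bar x=1$, but every $S_a(t)$ is the noncompact set $K$.

## 4. Applications to spaces of increasing functions

Let $\mathcal M$ be the set of functions $f:K\to\mathbb R\cup\{\infty\}$ that are lower semicontinuous, bounded below, not identically $\infty$, and increasing, meaning that $x\le y$ implies $f(x)\le f(y)$. With the conventions $\infty-\infty=0$, $\infty/\infty=1$ and $\ln\infty=\infty$, put

$$d_\infty(f,g)=\frac{\sup_K|f-g|}{1+\sup_K|f-g|},\qquad d_{\ln}(f,g)=d_\infty\bigl(\ln(1+f),\ln(1+g)\bigr).$$

The second metric is defined for nonnegative functions, and $d_{\ln}\le d_\infty$.

As in [8], $K$ has *property* (C) if $K_{\min}$ is closed and every point of $K$ lies above a point of $K_{\min}$. Fix $c_0>0$ and consider these conditions on $f\in\mathcal M$:

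- (i) $f$ is finite-valued;
- (ii) $f$ is finite-valued and continuous;
- (iii) $f$ is quasiconvex, that is, its sublevel sets are convex;
- (iv) $f\ge0$;
- (v) $f$ is coercive, that is, $f(x)\to\infty$ as $\|x\|\to\infty$;
- (vi) $f$ is convex and $f(x)\ge c_0\|x\|$ on $K$.

**Theorem 4.1.** *Let $X$ and $K$ be as in Section 2. Select any of the conditions (i)–(vi), possibly none. Let $\mathcal A$ be the set of all functions in $\mathcal M$ that satisfy them, and put $f_a=a$. Assume that (v) or (vi) is selected, or that some $z\in X$ satisfies $z\le x$ for all $x\in K$. Let $(d_w,d_s)$ be one of the following pairs:*

1. *$(d_\infty,d_\infty)$, provided that (vi) is not selected;*
2. *$(d_{\ln},d_\infty)$, provided that (iv) is selected and (vi) is not;*
3. *$(d_{\ln},d_{\ln})$, provided that (vi) is selected.*

*Then, for all $f\in\mathcal A$ outside a set that is σ-porous with respect to $(d_w,d_s)$, problem (1.1) is strongly well posed with respect to $(\mathcal A,d_w)$ and, if $K$ has property (C), has exactly one solution.*

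Case 1 contains Theorems 4.2, 4.3 and 4.6 of [8]. Case 2 contains Theorems 4.4 and 4.7 (for the completeness assertion of the latter, see Remark 4.2). Case 3 contains Theorem 4.5.

*Proof.* Take $D=K_{\min}$ if (C) holds, and $D=K$ otherwise. By monotonicity, $\inf_Df=\inf_Kf$ for all $f\in\mathcal M$. We check the hypotheses of Theorem 3.2. The first is part of the definition of $\mathcal M$.

*Hypothesis (H3).* Let $r_0=1$. For $d_\infty$, take $\alpha=1/2$. For $d_{\ln}$, take $\alpha=1/(4m+4)$. Then $d_{\ln}(f,g)\le\alpha r$ implies $|\ln(1+f)-\ln(1+g)|\le2\alpha r\le1$. So wherever $\min\{f,g\}\le m$,

$$|f-g|\le(m+1)(e^{2\alpha r}-1)\le4(m+1)\alpha r=r .$$

*Hypothesis (H2).* The function

$$\lambda(x)=\inf\{\|u\|:u\ge x\}=\operatorname{dist}(x,-X_+)$$

is increasing by the first formula, and convex and continuous by the second. Also $0\le\lambda(x)\le\|x\|$. Put

$$\begin{aligned}&h=\min\{1,\lambda\},&&L=2&&\text{in cases 1 and 2},\\ &h=\lambda,&&L=1+(m+1)/c_0&&\text{in case 3}.\end{aligned}$$

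We may suppose that $\epsilon\le1$. We show that $r_0=1$ and $\delta=\epsilon/(2L)$ work.

Let $f\in\mathcal A$ with $\inf f\le m$, let $0<r\le1$, and put $\eta=r/L$. Choose $y\in D$ with $f(y)\le\inf f+\eta$, and define

$$\bar f(x)=\max\{f(x),\ f(y)+\eta\,h(x-y)\},\qquad x\in K. \tag{4.1}$$

The second term is finite, continuous, increasing and quasiconvex on $X$, and it is convex in case 3. Since also $\bar f\ge f$ and $\bar f(y)=f(y)$, we have $\bar f\in\mathcal A$.

Where $f$ is infinite, so is $\bar f$. Elsewhere,

$$0\le\bar f(x)-f(x)\le\eta\bigl(1+h(x-y)\bigr). \tag{4.2}$$

In cases 1 and 2 the right side is at most $r$. In case 3,

$$h(x-y)\le\|x\|+\|y\|\le(f(x)+m+1)/c_0,$$

so the right side of (4.2) is at most $r(1+f(x))$, and hence $0\le\ln(1+\bar f)-\ln(1+f)\le r$. Thus $d_s(f,\bar f)\le r$ in every case.

By (4.1), $\bar f(x)\ge\bar f(y)+\eta h(x-y)$ on $K$. So $y$ minimizes $\bar f$, and every $x\in S_{\bar f}(\delta r)$ satisfies $h(x-y)\le\epsilon/2<1$. This gives $\lambda(x-y)<\epsilon$, and hence $x\le_\epsilon y$.

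Finally, $S_{\bar f}(\delta r)$ is bounded. This is immediate under (v) or (vi). Otherwise each of its points satisfies $0\le x-z\le y+u-z$ for some $u$ with $\|u\|\le1$, whence $\|x-z\|\le\|y-z\|+1$. Therefore (H2) holds with $\bar a=\bar f$ and $\bar x=y$. ∎

**Remark 4.2.** The spaces in Theorem 4.1 are complete in the metrics used, so the well-posed problems are dense by Baire's theorem. Indeed, the terms of a $d_\infty$-Cauchy sequence are eventually finite on the same set and converge uniformly there. Such limits preserve membership in $\mathcal M$ and conditions (i)–(v). For a $d_{\ln}$-Cauchy sequence $f_n$, apply this to $\ln(1+f_n)$ and transform back. Condition (vi) passes to pointwise limits.

## References

[1] R. Deville and J. P. Revalski, *Porosity of ill-posed problems*, Proc. Amer. Math. Soc. **128** (2000), no. 4, 1117–1124.

[2] M. Furi and A. Vignoli, *About well-posed optimization problems for functionals in metric spaces*, J. Optim. Theory Appl. **5** (1970), 225–229.

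[3] P. Georgiev, V. Zhelinski, and B. Zlatanov, *Perturbation method in Musielak-Orlicz sequence spaces*, arXiv:2603.28404 (2026).

[4] A. D. Ioffe and A. J. Zaslavski, *Variational principles and well-posedness in optimization and calculus of variations*, SIAM J. Control Optim. **38** (2000), no. 2, 566–581.

[5] A. M. Rubinov and A. J. Zaslavski, *Existence and uniqueness of a solution for a minimization problem with a generic increasing function*, J. Austral. Math. Soc. Ser. A **67** (1999), no. 1, 85–103.

[6] H. Topalova and N. Zlateva, *Generic continuity of the perturbed minima of certain parametric optimization problems*, arXiv:2410.09526 (2024).

[7] A. J. Zaslavski, *Well-posedness and porosity in optimal control without convexity assumptions*, Calc. Var. Partial Differential Equations **13** (2001), no. 3, 265–293.

[8] A. J. Zaslavski, *Existence of solutions of minimization problems with an increasing cost function and porosity*, Abstr. Appl. Anal. **2003** (2003), no. 11, 651–670.
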